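# A SHORT PROOF OF STRONG CONVERGENCE OF AN INERTIAL SUBGRADIENT EXTRAGRADIENT METHOD FOR BILEVEL PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Petruşel, Tan and Yao proved that an inertial subgradient extragradient method with an Armijo linesearch converges in norm to the solution of a bilevel variational inequality in a real Hilbert space. The upper-level operator is strongly monotone and Lipschitz continuous. The lower-level problem is solvable, and its operator is pseudomonotone and uniformly continuous, with a norm that is sequentially weakly lower semicontinuous on the feasible set. We give a short, self-contained proof of this theorem under the original assumptions. Convergence is read off from one inequality, without a preliminary bound on the iterates or an auxiliary lemma on real sequences. One estimate settles both the termination and the limiting behavior of the linesearch. The proof also covers three companion methods. Two of them need a stronger linesearch test than the published one, as an example shows.

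**Key Words and Phrases:** Bilevel variational inequality, subgradient extragradient method, Armijo stepsize, pseudomonotone mapping, uniform continuity.

**2020 Mathematics Subject Classification:** 65K15, 47J20, 47J25.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $C\subset\mathcal H$ be nonempty, closed and convex, and let $M,F:\mathcal H\to\mathcal H$ be two operators. The variational inequality problem for $M$ on $C$ is to

$$\text{find } q\in C \text{ such that } \langle Mq,x-q\rangle\ge0,\quad\forall x\in C. \tag{VIP}$$

Write $S$ for its solution set. The bilevel problem uses $F$ to select a point of $S$:

$$\text{find } p\in S \text{ such that } \langle Fp,q-p\rangle\ge0,\quad\forall q\in S. \tag{BVIP}$$

Korpelevich's extragradient method [9] for (VIP) projects twice onto $C$ per iteration. One such projection suffices in the methods of Tseng [14] and He [7], and in the subgradient extragradient method of Censor, Gibali and Reich [3]. Kraikaew and Saejung [10] obtained strong convergence for a Halpern version of the last method. Cai, Dong and Peng [2] proposed a linesearch for pseudomonotone operators that are not Lipschitz continuous. Qin, Petruşel, Tan and Yao [12] combined that linesearch with inertia and Yamada's hybrid steepest descent step [18]. Their main result, [12, Theorem 3.1], is the strong convergence of this scheme to the solution of (BVIP) under Conditions (C1)–(C5) below.

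Their proof follows the usual plan for such results. It bounds the iterates, derives two recursions for the squared error, and applies a lemma of Saejung and Yotkaew [13], which is related to earlier lemmas of Xu [17] and Maingé [11]. The termination of the linesearch is stated without proof, and the identification of weak limits is referred to [2]. Abstract theorems for quasi-nonexpansive mappings offer another route; see Aoyama and Kohsaka [1], Gibali, Reich and Zalas [6, Theorem 2.17], and Khatibzadeh and Mohebbi [8, Theorem 2.3]. These theorems assume a demiclosedness or regularity property, so they leave the analysis of the linesearch to be done. Even the brief proof in [8], which concerns Halpern's iteration, first bounds the iterates and then invokes the lemma of [13].

*Can the theorem be proved directly, with all of these steps either supplied or made unnecessary?* We give such a proof. The main idea is to look only at the iterations where the error ends above a fixed level and fails to drop by a fixed multiple of the descent parameter. At these iterations a single inequality, (3.3) below, gives boundedness, vanishing residuals and a contradiction. Apart from basic Hilbert space facts and Banach's contraction principle, everything used is proved here.

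Section 2 collects elementary facts. Section 3 proves the theorem and then treats the three other methods of [12]. Section 4 shows why two of those methods need a corrected linesearch, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and

$$u=P_K(v)\iff u\in K\ \text{ and }\ \langle v-u,u-x\rangle\ge0,\quad\forall x\in K. \tag{2.1}$$

An operator $A:\mathcal H\to\mathcal H$ is called

(i) *$\beta$-strongly monotone*, where $\beta>0$, if $\langle Au-Av,u-v\rangle\ge\beta\|u-v\|^2$ for all $u,v\in\mathcal H$;

(ii) *pseudomonotone* if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$ for all $u,v\in\mathcal H$.

Two classical facts will be used. First, if $M$ is continuous and pseudomonotone, then Minty's characterization holds (see [4]):

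$$S=\{q\in C:\langle Mx,x-q\rangle\ge0\ \text{ for all }x\in C\}. \tag{2.2}$$

The inclusion $\subset$ is pseudomonotonicity. For the converse, replace $x$ by $q+s(x-q)$, divide by $s$, and let $s\downarrow0$. In particular, $S$ is closed and convex.

Second, let $F$ be $\beta$-strongly monotone and $L_F$-Lipschitz continuous, where we may assume $L_F\ge\beta$. For $0<\lambda\le\beta/L_F^2$ we have (compare [18])

$$\|(u-\lambda Fu)-(v-\lambda Fv)\|\le(1-\beta\lambda/2)\|u-v\|. \tag{2.3}$$

To see this, expand the square and use $1-2\beta\lambda+L_F^2\lambda^2\le1-\beta\lambda\le(1-\beta\lambda/2)^2$. If $S$ is nonempty, closed and convex, then $P_S(I-\lambda F)$ is therefore a contraction. By (2.1), its fixed point is the unique solution of (BVIP).

## 3. Main results

The assumptions are those of [12].

(C1) $C$ is a nonempty closed convex subset of $\mathcal H$.

(C2) $S\ne\emptyset$.

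(C3) $M$ is pseudomonotone and uniformly continuous on $\mathcal H$, and

$$\{v_k\}\subset C,\quad v_k\rightharpoonup q\quad\Longrightarrow\quad\|Mq\|\le\liminf_{k\to\infty}\|Mv_k\|. \tag{con1}$$

(C4) $F$ is $\beta$-strongly monotone and $L_F$-Lipschitz continuous on $\mathcal H$.

(C5) $\alpha_n\in(0,1)$ and $\epsilon_n>0$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\epsilon_n/\alpha_n\to0$.

### 3.1. The inertial subgradient extragradient algorithm

For a point $w\in\mathcal H$ and a trial step $t>0$, define $y=y(w,t)$ and $z=z(w,t)$ by

$$y=P_C(w-tMw),\qquad T=\{x:\langle w-tMw-y,y-x\rangle\ge0\},\qquad z=P_T(w-tMy).$$

By (2.1), $C\subset T$. The following scheme is [12, Algorithm 3.1], except that $\gamma$ need not be smaller than $2\beta/L_F^2$.

---

**Algorithm 3.1**

**Initialization:** Fix $\theta,\delta,\gamma>0$, $\ell,\mu\in(0,1)$ and $x_0,x_1\in\mathcal H$.

**Iterative Steps:** For $n=1,2,\dots$, do the following.

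*Step 1.* Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, or $\theta_n=\theta$ if $x_n=x_{n-1}$.

*Step 2.* With $w=w_n$, let $\chi_n$ be the first of the trial steps $t=\delta,\delta\ell,\delta\ell^2,\dots$ for which $y=y(w,t)$ and $z=z(w,t)$ satisfy

$$t\langle My-Mw,y-z\rangle\le\frac\mu2\left(\|w-y\|^2+\|y-z\|^2\right). \tag{Ar-1}$$

*Step 3.* Put $y_n=y(w_n,\chi_n)$ and $z_n=z(w_n,\chi_n)$.

*Step 4.* Put $x_{n+1}=z_n-\gamma\alpha_nFz_n$.

---

We measure the failure of $w$ to solve (VIP) by a residual that does not depend on which step is accepted:

$$R(w)=\inf_{0<t\le\delta}\frac{\|w-y(w,t)\|}{t}.$$

Conditions (C1)–(C3) are assumed in the next three lemmas.

**Lemma 3.1.** *Let $\{w_k\}$ be any sequence in $\mathcal H$. If $w_k\rightharpoonup q$ and $R(w_k)\to0$, then $q\in S$.*

*Proof.* Choose $t_k\in(0,\delta]$ such that $y_k=y(w_k,t_k)$ satisfies $(w_k-y_k)/t_k\to0$. Then $w_k-y_k\to0$, so $y_k\rightharpoonup q\in C$ and $My_k-Mw_k\to0$. If $Mq=0$, then $q\in S$. Otherwise $\liminf_k\|My_k\|>0$ by (con1). Fix $x\in C$. By (2.1),

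$$\langle My_k,y_k-x\rangle\le\Big\langle My_k-Mw_k+\frac{w_k-y_k}{t_k},\,y_k-x\Big\rangle\to0.$$

For large $k$, the projection $v_k$ of $x$ onto the half-space $\{v:\langle My_k,v-y_k\rangle\ge0\}$ therefore satisfies

$$\|v_k-x\|=\frac{\max\{0,\langle My_k,y_k-x\rangle\}}{\|My_k\|}\to0.$$

Pseudomonotonicity gives $\langle Mv_k,v_k-y_k\rangle\ge0$. Since $Mv_k\to Mx$, we get $\langle Mx,x-q\rangle\ge0$ in the limit. Hence $q\in S$ by (2.2). □

**Lemma 3.2.** *The linesearch terminates at every $w\in\mathcal H$. Moreover, $R(w_n)\to0$ along every subsequence on which $w_n-y_n\to0$.*

*Proof.* By the Cauchy–Schwarz inequality and $2ab\le a^2+b^2$, a trial step $t$ passes the test whenever

$$t\|Mw-My\|\le\mu\|w-y\|. \tag{Ar-0}$$

If $R(w)=0$, then $w\in S$ by Lemma 3.1 applied to a constant sequence. Thus $y(w,\delta)=w$ by (2.1), and the first trial step satisfies (Ar-0).

Now let $\sigma>0$. By uniform continuity, there is a trial step $\tau=\delta\ell^m$ so small that

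$$\|u-v\|\le\sigma\tau\quad\Longrightarrow\quad\|Mu-Mv\|\le\mu\sigma/2.$$

Take any $w$ with $R(w)\ge\sigma$, and put $y=y(w,\tau)$ and $r=\|w-y\|/(\sigma\tau)\ge1$. Cut the segment $[w,y]$ into $\lceil r\rceil\le2r$ equal pieces. Each has length at most $\sigma\tau$, so

$$\tau\|Mw-My\|\le\tau\cdot2r\cdot\mu\sigma/2=\mu\|w-y\|.$$

The linesearch at $w$ therefore stops at a step $\chi\ge\tau$, and

$$\|w-y(w,\chi)\|\ge\chi R(w)\ge\sigma\tau. \tag{3.1}$$

Since $\sigma$ is arbitrary and $\tau$ does not depend on $w$, both assertions follow. □

**Lemma 3.3.** *If $y=y(w,t)$ and $z=z(w,t)$ satisfy* (Ar-1), *then for every $p\in S$,*

$$\|z-p\|^2\le\|w-p\|^2-(1-\mu)\left(\|w-y\|^2+\|y-z\|^2\right). \tag{3.2}$$

*Proof.* We have

$$\langle w-tMy-z,z-p\rangle\ge0,\qquad\langle w-tMw-y,y-z\rangle\ge0,\qquad t\langle My,y-p\rangle\ge0.$$

These follow, in order, from (2.1) with $p\in T$, from $z\in T$, and from (2.2). Their sum gives the inequality in

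$$\begin{aligned}\|w-p\|^2-\|z-p\|^2&=\|w-y\|^2+\|y-z\|^2+2\langle w-y,y-z\rangle+2\langle w-z,z-p\rangle\\&\ge\|w-y\|^2+\|y-z\|^2-2t\langle My-Mw,y-z\rangle.\end{aligned}$$

Now apply (Ar-1). □

**Theorem 3.1.** *Under Conditions* (C1)–(C5), *the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to the unique solution $p$ of* (BVIP).

*Proof.* Put $a_n=\|x_n-p\|$ and $\lambda_n=\gamma\alpha_n$. Suppose that, for some $b>0$, we have $a_n>b$ infinitely often. Let $c=\beta b/4$. Then the set

$$J=\big\{n:\ a_{n+1}>\max\{b,\ a_n-c\lambda_n\}\big\}$$

is infinite. Indeed, if it contained no $n\ge N$, induction would give $a_{n+1}\le\max\{b,\,a_N-c\sum_{j=N}^n\lambda_j\}$ for all $n\ge N$, and this maximum is eventually $b$.

From now on $n\to\infty$ within $J$, and $n$ is so large that $\lambda_n\le\beta/L_F^2$. Take the inner product of

$$x_{n+1}-p+\lambda_nFp=(z_n-\lambda_nFz_n)-(p-\lambda_nFp)$$

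with the unit vector $u_n=(x_{n+1}-p)/a_{n+1}$. By (2.3),

$$a_{n+1}+\lambda_n\langle Fp,u_n\rangle\le(1-\beta\lambda_n/2)\|z_n-p\|.$$

Since $\|w_n-x_n\|\le\epsilon_n$ and $n\in J$, we also have $\|w_n-p\|\le a_{n+1}+c\lambda_n+\epsilon_n$. Adding these two inequalities and dividing by $\lambda_n$ gives

$$\boxed{\ \frac{\|w_n-p\|-\|z_n-p\|}{\lambda_n}+\frac\beta2\|z_n-p\|+\langle Fp,u_n\rangle\le c+\frac{\epsilon_n}{\lambda_n}.\ } \tag{3.3}$$

The right side tends to $c$. On the left, the first term is nonnegative by (3.2), the second is nonnegative, and the third is at least $-\|Fp\|$. So all three terms are bounded. Hence $z_n$ is bounded, $\|w_n-p\|-\|z_n-p\|\to0$, and $w_n$ is bounded. It follows from (3.2) and Step 4 that

$$w_n-y_n\to0,\qquad y_n-z_n\to0,\qquad x_{n+1}-z_n\to0.$$

Pass to a subsequence with $w_n\rightharpoonup q$. Then $x_{n+1}\rightharpoonup q$, and $q\in S$ by Lemmas 3.2 and 3.1. Thus $\langle Fp,x_{n+1}-p\rangle\to\langle Fp,q-p\rangle\ge0$. Since $a_{n+1}>b$, we obtain

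$$\liminf\langle Fp,u_n\rangle\ge0\qquad\text{and}\qquad\liminf\|z_n-p\|\ge b.$$

Now (3.3) gives $\beta b/2\le c=\beta b/4$, a contradiction. □

**Corollary 3.1.** *Assume* (C1)–(C3) *and* (C5), *and let $f:\mathcal H\to\mathcal H$ be a $\rho$-contraction with $\rho\in[0,1)$. Replace Step 4 by $x_{n+1}=(1-\alpha_n)z_n+\alpha_nf(z_n)$. Then $\{x_n\}$ converges in norm to the unique point $p$ with $p=P_S(f(p))$.*

*Proof.* Apply Theorem 3.1 with $\gamma=1$ and $F=I-f$, which is $(1-\rho)$-strongly monotone and $(1+\rho)$-Lipschitz continuous. Then use (2.1). □

**Remark 3.1.** The proof is shorter than the usual one for the following reasons.

(i) Inequality (3.3) replaces the boundedness proof and both squared-error recursions of [12, Theorem 3.1, Claims 1–3]. Boundedness is needed only along $J$, where it is immediate.

(ii) The lemmas of [11, 13, 17] are not used, and no version of them has to be proved. Their role is taken by the one-line induction showing that $J$ is infinite.

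(iii) The customary analysis of an Armijo rule distinguishes whether the accepted steps tend to zero. If they do, it examines the last rejected step and compares projections with different steps. Estimate (3.1) avoids all of this and proves termination at the same time.

The restrictions $\gamma<2\beta/L_F^2$ and $\rho<\sqrt5-2$ of [12] also disappear. This is a minor gain, since only the products $\gamma\alpha_n$ matter and they tend to zero.

**Remark 3.2.** Several ingredients are due to others.

(i) Lemma 3.3 is the standard subgradient extragradient estimate [3], in the form given in [12, Lemma 3.3].

(ii) Perturbing the test point $x$ before applying pseudomonotonicity is a device used by Vuong [16]. Lemma 3.1 expresses it as a projection.

(iii) The subdivision in Lemma 3.2 is the argument that a uniformly continuous map on a convex set is Lipschitz continuous up to an arbitrarily small additive error; see Vanderbei [15].

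(iv) Working at indices where the error does not decrease, exactly or asymptotically, is the idea of Maingé [11] and of Saejung and Yotkaew [13]. Inductions like the one used for $J$ are also familiar from the study of recursive inequalities.

What is added here is the choice of $J$ together with inequality (3.3), and the treatment of the linesearch through $R$.

### 3.2. The three companion algorithms

This subsection is not needed for Theorem 3.1. Algorithms 3.2–3.4 of [12] keep Steps 1 and 4 and the formula for $y_n$, but use the test

$$t\langle Mw-My,w-y\rangle\le\mu\|w-y\|^2. \tag{Ar-2}$$

With $d_n=w_n-y_n-\chi_n(Mw_n-My_n)$, they define $z_n$, respectively, by

(a) $z_n=z(w_n,\chi_n)$, the subgradient extragradient step;

(b) $z_n=w_n-d_n$, Tseng's step;

(c) $z_n=w_n-\phi\delta_nd_n$, the projection and contraction step. Here $\phi\in(0,2)$ and $\delta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$, with $\delta_n=0$ if $d_n=0$.

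**Theorem 3.2.** *Assume* (C1)–(C5). *The conclusion of Theorem 3.1 holds for methods* (a) *and* (b) *with the test* (Ar-0), *and for method* (c) *with the test* (Ar-2).

*Proof.* Since (Ar-0) implies (Ar-2), the proof of Lemma 3.2 applies to both tests. The proof of Theorem 3.1 used the definition of $z_n$ only through the following property:

(P) $\|z_n-p\|\le\|w_n-p\|$ for all $n$. Along any subsequence on which $w_n$ is bounded and $\|w_n-p\|-\|z_n-p\|\to0$, we have $w_n-y_n\to0$ and $y_n-z_n\to0$.

For (a), property (P) follows from Lemma 3.3, because (Ar-0) implies (Ar-1). For (b) and (c) we rederive the standard estimates (see [5, 7, 14]). By (2.1) and (2.2),

$$\langle d_n,y_n-p\rangle=\langle w_n-\chi_nMw_n-y_n,y_n-p\rangle+\chi_n\langle My_n,y_n-p\rangle\ge0.$$

Hence, for every $s\ge0$,

$$\|w_n-sd_n-p\|^2\le\|w_n-p\|^2-2s\langle d_n,w_n-y_n\rangle+s^2\|d_n\|^2. \tag{3.4}$$

For (b), take $s=1$ to get

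$$\|z_n-p\|^2\le\|w_n-p\|^2-\|w_n-y_n\|^2+\|z_n-y_n\|^2.$$

Since $\|z_n-y_n\|\le\mu\|w_n-y_n\|$ by (Ar-0), property (P) follows.

For (c), the test (Ar-2) gives $\langle d_n,w_n-y_n\rangle\ge(1-\mu)\|w_n-y_n\|^2$. Thus $\delta_n\ge0$ and

$$\phi(1-\mu)\|w_n-y_n\|^2\le\|w_n-z_n\|\,\|d_n\|.$$

Taking $s=\phi\delta_n$ in (3.4) gives

$$\|z_n-p\|^2\le\|w_n-p\|^2-\frac{2-\phi}{\phi}\|w_n-z_n\|^2.$$

Subdividing segments as in Lemma 3.2 shows that $M$ is bounded on bounded sets. As $\chi_n\le\delta$, both $y_n$ and $d_n$ are bounded along any subsequence on which $w_n$ is bounded. The last two inequalities now give (P). □

## 4. An example concerning the linesearch

Case (c) of Theorem 3.2 recovers [12, Theorem 3.4]. Theorems 3.2 and 3.3 of [12] assert convergence of (a) and (b) with the test (Ar-2). Their proofs use (Ar-0), which does not follow from (Ar-2), and these two statements fail as printed.

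**Example 4.1.** Let $C=\mathcal H=\mathbb C$, regarded as a real Hilbert space, and let $Mx=ix$ and $Fx=x$. Take

$$\gamma=1,\quad\delta=2,\quad\alpha_n=\frac1{n+1},\quad\epsilon_n=\frac1{(n+1)^2},\quad x_0=x_1=1,$$

with any admissible $\theta,\ell,\mu$. The operator $M$ is a monotone linear isometry. Conditions (C1)–(C5) hold, $\gamma<2\beta/L_F^2=2$, and $S=\{0\}$.

The left side of (Ar-2) is always zero, so $\chi_n=2$ and $y_n=(1-2i)w_n$. Both (a) and (b) give $z_n=w_n-2iy_n=-(3+2i)w_n$. Whenever $|x_n|\ge1$, it follows that

$$|x_{n+1}|=(1-\alpha_n)\sqrt{13}\,|w_n|\ge\frac{\sqrt{13}}2\Big(|x_n|-\frac14\Big)\ge\frac43|x_n|.$$

Therefore $|x_n|\to\infty$.

**Remark 4.1.** The example does not affect the main result [12, Theorem 3.1], which uses (Ar-1).

## 5. Conclusions

Under its original assumptions (C1)–(C5), the main theorem of [12] follows from three elementary lemmas and inequality (3.3). The proof includes the termination of the linesearch and the identification of weak limits. It needs no preliminary bound on the iterates and no auxiliary lemma on real sequences. The same argument applies to the projection and contraction method of [12] as published, and to the two remaining methods once (Ar-2) is replaced by (Ar-0).
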